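# On the Existence of Highly Robust Efficient Solutions When Magnified Uncertainty Creates No Ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution to an uncertain multiobjective linear program is highly robust efficient if it is efficient in every scenario. Dranichak and Wiecek proved that such solutions exist when the closed cone of improving directions is acute. This requires at least as many objectives as variables, and they asked for a relaxation. We prove an existence theorem for objective-wise uncertainty with any number $p$ of objectives over a polytope of any dimension. Fix a nominal cost matrix, and magnify each objective's deviations from it, in both directions, by the factor $17p$. If no scenario in the convex hull of the magnified uncertainty gives a nominally efficient solution the same outcome as another feasible solution, then a highly robust efficient solution exists. For odd $p\ge3$, the factor cannot be lowered below $p$. We also show that pointedness of the magnified cone of improving directions implies acuteness of the original cone. The proof combines Ball's plank theorem, a sampling argument, and Brouwer's theorem.

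*Keywords:* multiple objective programming, highly robust efficiency, objective-wise uncertainty, acute cones, plank theorem

---

## 1. Introduction

When the cost coefficients of a multiobjective problem are uncertain, a decision that is efficient in every scenario is especially easy to defend. Such a decision need not exist, however. With a single linear objective the obstruction is familiar: as the cost vector varies continuously, an optimal vertex can lose its optimality only by first being tied with another feasible solution. With several objectives, a solution can lose its efficiency without ever sharing its outcome vector with another one. We show that ties still control existence, up to a factor linear in the number of objectives.

For vectors, $v\leqq w$ and $v<w$ denote componentwise weak and strict inequality. Cost vectors and gradients are rows. The convex hull is denoted by $\operatorname{conv}$, and the set of nonnegative combinations by $\operatorname{cone}$.

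A multiobjective linear program (MOLP) has the form $\min_{x\in X}Cx$, where $X\subset\mathbb R^n$ is a nonempty polytope and $C$ is a $p\times n$ matrix with rows $c_1,\dots,c_p$. A point $x\in X$ is

- *weakly efficient* if no $y\in X$ satisfies $Cy<Cx$;
- *efficient* if no $y\in X$ satisfies $Cy\leqq Cx$ and $Cy\neq Cx$;
- *strictly efficient* if no $y\in X\setminus\{x\}$ satisfies $Cy\leqq Cx$.

The efficient set $\mathrm E(X,C)$ consists of the minimizers of the weighted sums $\lambda^TCx$ with $\lambda>0$ (see Ehrgott 2005). Two distinct points $x,y$ are *tied* under $C$ if $Cx=Cy$.

An uncertain MOLP (UMOLP) with *objective-wise* uncertainty is given by nonempty compact sets $U_1,\dots,U_p$ of cost vectors. Its set of *scenarios* $U$ consists of all matrices $C$ with $c_i\in U_i$ for every $i$. The sets $U_i$ may be, for instance, finite sets, boxes, or ellipsoids.

**Definition 1.1.** A point of $X$ is *highly robust efficient* (HRE) if it belongs to $\mathrm E(X,C)$ for every $C\in U$.

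The concept goes back to Bitran (1980) for interval coefficients, where recognizing such a solution is co-NP-hard (Hladík 2012). Ide & Schöbel (2016) compare it with other concepts of robustness. Goberna et al. (2018) study a radius of highly robust weak efficiency and give sufficient conditions for existence in convex programs. Rahimi & Soleimani-damaneh (2025) derive optimality conditions.

Our starting point is the work of Dranichak & Wiecek (2019) on the *closed cone of improving directions*
$$D_{\leqq}(U):=\{d\in\mathbb R^n: Cd\leqq 0\text{ for some }C\in U\}.$$
A closed cone is *acute* if its nonzero elements lie in an open half-space bounded by a hyperplane through the origin. It is *pointed* if it contains no pair $\pm d\ne0$. Their Corollary 3.19 shows that HRE solutions exist when $D_\leqq(U)$ is acute. They observe that this forces $p\ge n$, and they leave the relaxation of acuteness as an open problem. The other hypothesis offered in that corollary, polyhedral convexity of the cone, is not sufficient by itself: in their Figure 1 the cone is a half-plane and the HRE set is empty.

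Our hypothesis concerns an enlarged set of scenarios.

**Definition 1.2.** Fix any *nominal* matrix $\bar C$ with rows $\bar c_i$, and put
$$B_i:=\operatorname{conv}\big((U_i-\bar c_i)\cup(\bar c_i-U_i)\big).$$
For $\gamma=(\gamma_1,\dots,\gamma_p)>0$, the *magnified uncertainty set* $U^\gamma$ consists of all matrices whose $i$-th row lies in $\bar c_i+\gamma_iB_i$ for every $i$. The vector $\gamma$ is *admissible* if
$$\sum_{i=1}^p\frac1{\gamma_i}\le\frac1{17}.$$

For example, $\gamma_1=\dots=\gamma_p=17p$ is admissible. Our main result is the following statement, proved as Theorem 3.1.

> *If $\gamma$ is admissible and no point of $\mathrm E(X,\bar C)$ is tied with another point of $X$ under any $C\in U^\gamma$, then an HRE solution exists.*

The magnification does not depend on $n$, on $X$, on the number of scenarios, or on any condition number. The constant $1/17$ cannot be replaced by a number greater than $1$.

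Two consequences address the open problem directly. First, it suffices that each $C\in U^\gamma$ be injective on the faces of $X$ of dimension at most $p$, a condition that can hold when $p<n$. Second, if $D_\leqq(U^\gamma)$ is pointed, then $D_\leqq(U)$ is acute. We also prove a version for weak efficiency in smooth convex programs, under a first-order form of the hypothesis.

The closest results in method concern square matrices. Rump (1999) showed that a componentwise condition number determines the componentwise distance to singularity up to the factor $(3+2\sqrt2)n$. Zhang (2026) reduced the factor to $n$ using the plank theorem of Ball (1991), which we use as well. For $p=n$ and equal factors $\gamma_i$, our second consequence can also be deduced, with a somewhat smaller constant, from Rump's estimate for cyclic products. These arguments begin by inverting the nominal matrix. Lemma 2.3, our main technical contribution, applies to rectangular matrices, to arbitrary seminorms, and within a prescribed cone. This is what allows it to be used on feasible directions.

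Section 2 proves this lemma and derives a criterion for acuteness. Section 3 contains the existence theorem, its consequences, and examples showing its sharpness. Section 4 concludes.

## 2. Preliminary Results

We first put Ball's theorem into a convenient form. We then use it to find a direction along which all objectives can vanish simultaneously, and apply this to the cone of improving directions.

### 2.1. On Planks

**Theorem 2.1.** (Ball 1991, Theorem 8) *Let $(a_{ij})$ be a real square matrix with ones on the diagonal, let $m_i$ be real numbers, and let $w_i>0$. Then there is a vector $y$ such that*
$$\sum_j\frac{y_j^2}{w_j}\le\sum_jw_j\qquad\text{and}\qquad\Big|\sum_ja_{ij}y_j-m_i\Big|\ge w_i\quad\text{for all }i.$$

We need a version in which several inequalities are assigned to the same variable.

**Lemma 2.2.** *Let $I$ and $R$ be nonempty finite sets and let $\rho:I\to R$. For $i\in I$, let $w_i>0$, and let $\varphi_i$ be an affine function of $z\in\mathbb R^R$ in which $z_{\rho(i)}$ has coefficient $1$. Put $\varepsilon_r:=\sum_{i:\rho(i)=r}w_i$. Then there is a $z$ such that*
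$$\sum_{r\in R}z_r^2\le\sum_{r\in R}\varepsilon_r^2\qquad\text{and}\qquad|\varphi_i(z)|\ge w_i\quad\text{for all }i\in I.$$

*Proof.* Write $\varphi_i(z)=\sum_rg_{ir}z_r-m_i$ and $\eta_i:=\varepsilon_{\rho(i)}>0$. The matrix $a_{ij}:=\eta_ig_{i\rho(j)}/\eta_j$ has ones on its diagonal. Apply Theorem 2.1 to it, with $\eta_im_i$ and $\eta_iw_i$ in place of $m_i$ and $w_i$, and obtain $y$.

Put $z_r:=\varepsilon_r^{-1}\sum_{j:\rho(j)=r}y_j$ for $r\in\rho(I)$, and $z_r:=0$ otherwise. Then $\sum_ja_{ij}y_j-\eta_im_i=\eta_i\varphi_i(z)$, so $|\varphi_i(z)|\ge w_i$. Since $\sum_{j:\rho(j)=r}\eta_jw_j=\varepsilon_r^2$, the Cauchy–Schwarz inequality gives
$$z_r^2\le\sum_{j:\rho(j)=r}\frac{y_j^2}{\eta_jw_j}.$$
Summing over $r$ yields $\sum_rz_r^2\le\sum_j\eta_jw_j=\sum_r\varepsilon_r^2$. □

### 2.2. On Seminorms over Finite Cones

The next lemma turns $p$ inequalities that hold on average into $p$ inequalities that hold at a single vector.

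**Lemma 2.3.** *Let $c_1,\dots,c_p$ be row vectors, let $N_1,\dots,N_p$ be seminorms on $\mathbb R^n$, and let $d^1,\dots,d^m\in\mathbb R^n\setminus\{0\}$, where $m\ge1$. Suppose that*
$$\sum_{k=1}^m|c_id^k|\le\alpha_i\sum_{k=1}^mN_i(d^k)\qquad(i=1,\dots,p),\tag{2.1}$$
*where $\alpha_i\ge0$ and $\sum_i\alpha_i\le2/17$. Then there is a nonzero $d\in\operatorname{cone}\{d^1,\dots,d^m\}$ with $|c_id|\le N_i(d)$ for all $i$.*

*Proof.* **Step 1: normalization.** If some $d^k$ satisfies $c_id^k=0$ for all $i$, take $d=d^k$. Assume that this is not the case. Discard every index $i$ with $c_id^k=0$ for all $k$, since its inequality holds on the whole cone.

For each remaining $i$, (2.1) shows that $\sum_kN_i(d^k)>0$. Multiplying $c_i$ and $N_i$ by a common positive number changes neither the hypothesis nor the conclusion. We may therefore assume that $\sum_kN_i(d^k)=1$. Put
$$\mu_k:=\sum_i|c_id^k|>0,\qquad\mu:=\sum_k\mu_k\le\frac2{17}.$$
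Choose the index $k$ with probability $\mu_k/\mu$, and let $\xi:=(\mu/\mu_k)d^k$. With $q_i(\xi):=|c_i\xi|/\mu$, we have
$$\mathbb E\,N_i(\xi)=1\ \text{ for every }i,\qquad\sum_iq_i(\xi)=1\ \text{ for every value of }\xi.\tag{2.2}$$

**Step 2: sampling.** Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and define
$$Z_i:=\sup_{s\ge1}\frac{N_i(\xi_s)}s,\qquad Z_{i,r}:=\sup_{s\ne r}\frac{N_i(\xi_s)}s\le Z_i .$$
For $t>0$, (2.2) gives
$$\sum_{s\ge1}\mathbb P\big(tN_i(\xi)\ge s\big)=\mathbb E\lfloor tN_i(\xi)\rfloor\ge t-1.$$
Omitting one term lowers this sum by at most $1$. Hence, by independence,
$$\mathbb P(Z_{i,r}<1/t)\le\prod_{s\ne r}\Big(1-\mathbb P\big(tN_i(\xi)\ge s\big)\Big)\le e^{2-t}.$$
In particular, $Z_{i,r}>0$ almost surely, and
$$\mathbb E\,Z_{i,r}^{-2}\le\int_0^22t\,dt+\int_2^\infty2te^{2-t}\,dt=10 .$$

Put $L_r:=\sum_iq_i(\xi_r)/Z_i>0$. By (2.2) and convexity of the square,
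$$L_r^2\le\sum_iq_i(\xi_r)Z_i^{-2}\le\sum_iq_i(\xi_r)Z_{i,r}^{-2}.$$
Since $Z_{i,r}$ is independent of $\xi_r$, it follows that $\mathbb E L_r^2\le10$. Thus $\mathbb E\sum_rL_r^2/r^2\le10\pi^2/6<17$.

Fix a realization in which all $Z_i$ are positive and
$$\sum_{r\ge1}\frac{L_r^2}{r^2}\le17.\tag{2.3}$$
Because $\xi$ takes finitely many values, $N_i(\xi_s)/s\to0$. The supremum defining $Z_i$ is therefore attained at some index $\rho(i)$. Let $R$ be the finite set of these indices.

**Step 3: choice of coefficients.** The nonnegative matrix
$$P_{rs}:=\frac1{L_s}\sum_{i:\rho(i)=r}\frac{q_i(\xi_s)}{Z_i}\qquad(r,s\in R)$$
has all column sums equal to $1$. Hence $P\sigma=\sigma$ for some nonzero $\sigma\geqq0$. Put
$$\tau_s:=\frac{\sigma_s}{L_s},\qquad v_i:=\sum_{s\in R}\tau_s|c_i\xi_s| .$$
For every $r\in R$,
$$\sum_{i:\rho(i)=r}\frac{v_i}{Z_i}=\mu\sum_{s\in R}P_{rs}\sigma_s=\mu\sigma_r=\mu\tau_rL_r.\tag{2.4}$$
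It follows that $I:=\{i:v_i>0\}$ is nonempty and that $\tau_{\rho(i)}>0$ for all $i\in I$.

**Step 4: perturbation of the coefficients.** For $z\in\mathbb R^R$, let
$$d(z):=\sum_{r\in R}\tau_r(1+z_r)\xi_r .$$
For $i\in I$, the Hahn–Banach theorem provides a row vector $b_i$ such that $|b_ih|\le N_i(h)$ for all $h\in\mathbb R^n$ and
$$b_i\xi_{\rho(i)}=N_i(\xi_{\rho(i)})=\rho(i)Z_i .$$
Define
$$\varphi_i(z):=\frac{b_id(z)}{\tau_{\rho(i)}\,\rho(i)\,Z_i},\qquad w_i:=\frac{2v_i}{\tau_{\rho(i)}\,\rho(i)\,Z_i}.$$
The coefficient of $z_{\rho(i)}$ in $\varphi_i$ is $1$. By (2.4), the numbers $\varepsilon_r$ of Lemma 2.2 equal $2\mu L_r/r$ for $r\in\rho(I)$, and they vanish otherwise. That lemma and (2.3) give a vector $z$ with
$$\sum_rz_r^2\le4\mu^2\cdot17\le\frac{16}{17},\qquad|b_id(z)|\ge2v_i\quad(i\in I).$$

Let $d:=d(z)$. Since $0<1+z_r<2$ for all $r$, the vector $d$ lies in the required cone, and $|c_id|\le2v_i$ for all $i$. For $i\notin I$ this means that $c_id=0$. For $i\in I$ we obtain
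$$|c_id|\le2v_i\le|b_id|\le N_i(d).$$
Finally, $d\ne0$, because $I$ is nonempty and $|b_id|>0$ for $i\in I$. □

The damping of independent copies by $1/s$ in Step 2 is in the spirit of factorization through weak $L_1$ (see Pisier 1986). The quadratic bound in Ball's theorem is important here, since $\sum1/r^2$ converges while $\sum1/r$ does not.

**Corollary 2.4.** *Let $\gamma$ be admissible, let $\bar C$ be a $p\times n$ matrix with rows $\bar c_i$, and let $\nu_1,\dots,\nu_p$ be seminorms. Suppose that nonzero vectors $d^1,\dots,d^m$, $m\ge1$, satisfy*
$$\bar c_id^k\le\nu_i(d^k)\ \text{ for all }i,k,\qquad\sum_k\bar Cd^k\geqq0 .$$
*Then some nonzero $d\in\operatorname{cone}\{d^1,\dots,d^m\}$ satisfies $|\bar c_id|\le\gamma_i\nu_i(d)$ for all $i$.*

*Proof.* For each $i$,
$$\sum_k|\bar c_id^k|=2\sum_k\max\{\bar c_id^k,0\}-\sum_k\bar c_id^k\le2\sum_k\nu_i(d^k).$$
Apply Lemma 2.3 with $c_i=\bar c_i$, $N_i=\gamma_i\nu_i$, and $\alpha_i=2/\gamma_i$. □

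### 2.3. On Acuteness within a Convex Cone

For the UMOLP of Section 1, consider the seminorms
$$\nu_i(d):=\max_{c\in U_i}|(c-\bar c_i)d| .$$
Every $d\in D_\leqq(U)$ satisfies
$$\bar c_id\le\nu_i(d)\qquad(i=1,\dots,p).\tag{2.5}$$
Call $d\ne0$ a *tie direction* of $U^\gamma$ if $Cd=0$ for some $C\in U^\gamma$. We have $\{bd:b\in B_i\}=[-\nu_i(d),\nu_i(d)]$, and the rows of $C$ are chosen independently. Hence $d\neq0$ is a tie direction if and only if
$$|\bar c_id|\le\gamma_i\nu_i(d)\qquad(i=1,\dots,p).\tag{2.6}$$

**Proposition 2.5.** *Let $\gamma$ be admissible, and let $T\subseteq\mathbb R^n$ be a closed convex cone containing no tie direction of $U^\gamma$. Then there is a $\lambda>0$ such that $\lambda^T\bar Cd<0$ for every nonzero $d\in T\cap D_\leqq(U)$.*

*Proof.* Since $U$ is compact, the set $K$ of unit vectors in $T\cap D_\leqq(U)$ is compact. If $K$ is empty, any $\lambda>0$ will do. Otherwise, let $Q:=\operatorname{conv}(\bar CK)$, a compact convex set.

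Suppose that $Q$ meets the nonnegative orthant. Then there are positive multiples $d^1,\dots,d^m$ of elements of $K$ with $\sum_k\bar Cd^k\geqq0$. By (2.5), Corollary 2.4, and (2.6), the cone $T$ contains a tie direction, contrary to assumption.

Thus $Q$ can be strictly separated from the orthant. This gives $\lambda\geqq0$ with $\max_{y\in Q}\lambda^Ty<0$. The inequality persists when a small positive number is added to each component of $\lambda$. □

## 3. Regarding the Existence of HRE Solutions

We now prove the existence theorem, derive its consequences, and examine how far its assumptions can be weakened.

### 3.1. The Existence Theorem

For $x\in X$, let $T(x):=\operatorname{cone}(X-x)$ be the cone of feasible directions. It is the polyhedral cone defined by the constraints active at $x$. It therefore takes a constant value $T_F$ on the relative interior of a face $F$, and
$$T(x)\subseteq T_F\qquad\text{for all }x\in F.\tag{3.1}$$

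Proposition 2.5 supplies a weight vector for each efficient face, but that face need not be optimal for its weight vector. We reconcile the two by a fixed-point argument of the type used by Browder (1968).

**Theorem 3.1.** *Let $\gamma$ be admissible. Assume that no point of $\mathrm E(X,\bar C)$ is tied with another point of $X$ under any $C\in U^\gamma$. Then there is a $\lambda_*>0$ such that every optimal solution of*
$$\min_{x\in X}\ \lambda_*^T\bar Cx$$
*is strictly efficient for every $C\in U$. In particular, $X$ has an HRE vertex.*

*Proof.* For $\lambda>0$, let $F(\lambda)$ be the face of $X$ on which $\lambda^T\bar Cx$ is minimal. Let $\mathcal F$ be the finite family of these faces. Each of them lies in $\mathrm E(X,\bar C)$.

Let $F\in\mathcal F$, and let $x$ be in its relative interior. If $T_F$ contained a tie direction $d$, then $x$ would be tied with the feasible point $x+\varepsilon d$ for small $\varepsilon>0$. This is excluded, so Proposition 2.5 gives $\lambda_F>0$ with
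$$\lambda_F^T\bar Cd<0\qquad\text{for all nonzero }d\in T_F\cap D_\leqq(U).\tag{3.2}$$

Let $\Lambda:=\operatorname{conv}\{\lambda_F:F\in\mathcal F\}$, a compact convex set of positive vectors, and put
$$O_F:=\{\lambda\in\Lambda:F(\lambda)\subseteq F\}.$$
A vector $\lambda\in\Lambda$ belongs to $O_F$ exactly when every vertex outside $F$ has a weighted value strictly above the minimum. Hence the sets $O_F$ are open in $\Lambda$, and they cover $\Lambda$.

Let $(\psi_F)$ be a continuous partition of unity on $\Lambda$ such that $\psi_F$ vanishes outside $O_F$. The map $\lambda\mapsto\sum_F\psi_F(\lambda)\lambda_F$ sends $\Lambda$ continuously into itself. By Brouwer's theorem, it has a fixed point
$$\lambda_*=\sum_{F\in\mathcal F}\psi_F(\lambda_*)\lambda_F.\tag{3.3}$$

Let $x\in F(\lambda_*)$, and suppose that $Cy\leqq Cx$ for some $C\in U$ and $y\in X\setminus\{x\}$. Then $d:=y-x$ is a nonzero element of $T(x)\cap D_\leqq(U)$. Whenever $\psi_F(\lambda_*)>0$, we have $x\in F$, so (3.1) and (3.2) give $\lambda_F^T\bar Cd<0$. By (3.3), $\lambda_*^T\bar Cy<\lambda_*^T\bar Cx$, which contradicts $x\in F(\lambda_*)$. □

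### 3.2. Nondegenerate, Pointed, and Convex Problems

The closed cone of improving directions of a single matrix $C$ is acute exactly when $C$ is injective. Our first corollary asks for this property only along faces of small dimension, and for each magnified scenario separately.

**Corollary 3.2.** *Let $\gamma$ be admissible. If every $C\in U^\gamma$ is injective on every face of $X$ of dimension at most $p$, then the conclusion of Theorem 3.1 holds.*

*Proof.* We verify the hypothesis of Theorem 3.1. This is immediate if $\dim X\le p$, so let $\dim X>p$. Fix $x\in\mathrm E(X,\bar C)$, write $T:=T(x)$, and define
$$S:=\{C\in U^\gamma:T\cap\ker C=\{0\}\},$$
$$S':=\{C\in U^\gamma:\text{there is }\eta\in\mathbb R^p\setminus\{0\}\text{ with }\eta^TCd\ge0\text{ for all }d\in T\}.$$
By compactness of unit spheres, $S$ is open and $S'$ is closed in $U^\gamma$. Moreover, $\bar C\in S'$, because $x$ minimizes a nominal weighted sum. Since $U^\gamma$ is connected, it suffices to show that $S=S'$. Indeed, this gives $S=U^\gamma$, so that $x$ is never tied.

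Let $C\in S'$, with a corresponding $\eta$. The face $F$ minimizing $\eta^TCy$ over $X$ contains $x$, and $C$ maps it into an affine hyperplane of $\mathbb R^p$. If $\dim F\ge p$, then $C$ would fail to be injective on a $p$-dimensional face of $F$. Hence $\dim F<p$, and $C$ is injective on $F$. Any $y\in X$ with $Cy=Cx$ lies in $F$ and therefore equals $x$. Thus $C\in S$.

Now let $C\in U^\gamma\setminus S'$. By separation, the polyhedral cone $CT$ is all of $\mathbb R^p$. Choose $d^0$ in the relative interior of $T$ and $d^1\in T$ with $Cd^1=-Cd^0$. Then $d^0+d^1$ lies in $\ker C$ and in the relative interior of $T$. Since $\dim T>p$, the span of $T$ contains a nonzero $h\in\ker C$. For a suitable small $\varepsilon$, the vector $d^0+d^1+\varepsilon h$ is a nonzero element of $T\cap\ker C$. Thus $C\notin S$. □

**Example 3.3.** Let $X=[0,1]^3$, $U_1=\{(\pm1,-100,-100)\}$, and $U_2=\{(100,100,\pm1)\}$. Since $p<n$, the cone $D_\leqq(U)$ is not acute. Take the midpoints as nominal rows, and let $\gamma=(34,34)$. The magnified scenarios are
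$$\begin{bmatrix}s&-100&-100\\100&100&t\end{bmatrix},\qquad|s|,|t|\le34 .$$
Their $2\times2$ minors $10^4+100s$, $10^4+st$, and $10^4-100t$ are positive, so Corollary 3.2 applies.

The efficient set does vary with the scenario. For $s=t=1$ it is the edge path through $(0,1,1),(0,0,1),(0,0,0)$. For $s=t=-1$ it is the path through $(1,1,1),(0,1,1),(0,0,1)$. The HRE set is the common edge, which is obtained from $\lambda_*=(1,1)^T$.

Acute cones are pointed (Dranichak & Wiecek 2019, Proposition 2.1). For cones of improving directions, the converse holds up to magnification.

**Corollary 3.4.** *Let $\gamma$ be admissible. Assume that $D_\leqq(U^\gamma)$ is pointed or, equivalently, that every $C\in U^\gamma$ has rank $n$. Then $D_\leqq(U)$ is acute. Moreover, there is a single $\lambda>0$ such that, over every nonempty compact feasible set, all minimizers of $\lambda^T\bar Cx$ are HRE.*

*Proof.* Both $d$ and $-d$ lie in $D_\leqq(U^\gamma)$ exactly when (2.6) holds. This proves the equivalence of the two assumptions. Proposition 2.5 with $T=\mathbb R^n$ gives $\lambda>0$ with $\lambda^T\bar Cd<0$ on $D_\leqq(U)\setminus\{0\}$. Hence the cone is acute, and a point that is dominated in some scenario cannot minimize $\lambda^T\bar Cx$. □

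The method also applies to nonlinear objectives, with ties understood to first order.

**Theorem 3.5.** *Let $X\subset\mathbb R^n$ be nonempty, compact, and convex, and let $\gamma$ be admissible. For each $i$, let $\mathcal U_i$ be a nonempty finite set of convex, continuously differentiable functions on $\mathbb R^n$, and let $\bar f_i$ be a nominal function of the same kind. Put*
$$\nu_i(x,d):=\max_{f\in\mathcal U_i}\big|(\nabla f(x)-\nabla\bar f_i(x))d\big| .$$
*Assume that for every nominally weakly efficient $x$ and every $y\in X\setminus\{x\}$ there is an $i$ with*
$$|\nabla\bar f_i(x)(y-x)|>\gamma_i\,\nu_i(x,y-x).\tag{3.4}$$
*Then some point of $X$ is weakly efficient for every $(f_1,\dots,f_p)\in\mathcal U_1\times\dots\times\mathcal U_p$.*

*Proof.* Suppose not. By convexity, for each $x\in X$ there are $y\in X$ and a scenario $(f_1,\dots,f_p)$ with $\nabla f_i(x)(y-x)<0$ for all $i$. For fixed $y$ and a fixed scenario, this condition is open in $x$. Compactness therefore gives finitely many points $y^k$, scenarios $f^k$, and a continuous partition of unity $(\theta_k)$ on $X$ such that
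$$\theta_k(x)>0\quad\Longrightarrow\quad\nabla f_i^k(x)(y^k-x)<0\ \text{ for all }i.\tag{3.5}$$

Let $J(x)$ be the nominal Jacobian, put $g(x):=\sum_k\theta_k(x)J(x)(y^k-x)$, and let $\Delta$ be the standard simplex in $\mathbb R^p$. The correspondence
$$(x,\lambda)\mapsto\operatorname*{argmin}_{y\in X}\sum_i\lambda_i\bar f_i(y)\ \times\ \operatorname*{argmin}_{\eta\in\Delta}\eta^Tg(x)$$
on $X\times\Delta$ has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $(x,\lambda)$.

The point $x$ is nominally weakly efficient, and first-order optimality gives $\lambda^Tg(x)\ge0$. Since $\lambda^Tg(x)=\min_ig_i(x)$, we obtain $g(x)\geqq0$.

Consider the vectors $d^k:=\theta_k(x)(y^k-x)$ with $\theta_k(x)>0$. By (3.5), they are nonzero and satisfy $\nabla\bar f_i(x)d^k\le\nu_i(x,d^k)$. Also $\sum_kJ(x)d^k=g(x)\geqq0$. Corollary 2.4 yields a nonzero $d$ in their cone with $|\nabla\bar f_i(x)d|\le\gamma_i\nu_i(x,d)$ for all $i$. Since $X$ is convex, $d$ is a positive multiple of $y-x$ for some $y\in X\setminus\{x\}$. This contradicts (3.4). □

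### 3.3. Sharpness and Discussion

We return to linear objectives. Call $d$ *improving* if $Cd\leqq0$ and $Cd\ne0$ for some $C\in U$.

**Lemma 3.6.** *Let $d^1,\dots,d^m$ be improving directions with sum zero, and let $Y$ be the convex hull of the points $y^k:=d^1+\dots+d^k$, $0\le k<m$. For every nonempty polytope $W$, the feasible set $Y+W$ has no HRE solution.*

*Proof.* Write a feasible point as $x=\sum_k\theta_ky^k+w$, with convex coefficients $\theta_k$ and $w\in W$. Choose $k$ with $\theta_k>0$. Moving the weight $\theta_k$ from $y^k$ to the cyclically next point shows that $x+\theta_kd^{k+1}$ is feasible. This point dominates $x$ in some scenario. □

The first example below uses cyclic bidiagonal matrices, similar to the extremal examples of Rump (1999).

**Proposition 3.7.**

*(i) Let $p\ge3$ be odd and $n\ge p$. There is a UMOLP with $\dim X=n$, two cost vectors per objective, and no HRE solution, for which the no-tie assumption of Theorem 3.1 holds whenever all $\gamma_i<p$. Consequently, $1/17$ cannot be replaced in that theorem by any number greater than $1$.*

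*(ii) Let $p\ge3$ and $n=2$. There is a UMOLP with no HRE solution for which every $C\in U^\gamma$ has rank $2$ whenever all $\gamma_i<\cot(\pi/(2p))/\sqrt3$.*

*Proof.* (i) First let $n=p$. Let $e_1,\dots,e_p$ be the unit rows, with $e_{p+1}:=e_1$, and put
$$\bar c_i:=p(e_i+e_{i+1}),\qquad U_i:=\{\bar c_i\pm(e_i-e_{i+1})\}.$$
A matrix in $U^\gamma$ has rows $(p+t_i)e_i+(p-t_i)e_{i+1}$ with $|t_i|\le\gamma_i<p$. Since $p$ is odd, its determinant is
$$\prod_i(p+t_i)+\prod_i(p-t_i)>0 .$$
Hence no ties occur.

Let $d:=(1-p,\,1+p,\,1-p,\,\dots,\,1+p,\,1-p)^T$. For each $i<p$, one element of $U_i$ vanishes on $d$, while both elements of $U_p$ are negative on $d$. Thus $d$ is improving, and by symmetry so are its $p$ cyclic shifts. The entries of $d$ sum to zero, so these shifts sum to zero. Lemma 3.6 with $W=[0,1]^p$ gives a $p$-dimensional polytope $X_0$ with no HRE solution.

For $n>p$, choose $z$ in the interior of $X_0$. Let $X$ be the convex hull of $X_0\times\{0\}$ and the points $(z,u)$, where $u$ runs through the standard basis of $\mathbb R^{n-p}$. Extend all cost vectors by zeros. Outcomes depend only on the projection onto $X_0$, so there is still no HRE solution.

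A nominally efficient point projects to the boundary of $X_0$, since decreasing the first $p$ coordinates improves every objective. A boundary point of $X_0$ has only one preimage in $X$, since $z$ is interior. Tied points have the same projection, by the determinant computation. Therefore no nominally efficient point is tied.

(ii) Let $d^1,d^2,d^3$ be unit vectors at mutual angles $2\pi/3$. On the line through the origin at angle $i\pi/p$, choose a unit row $\bar c_i$ making an angle of at least $\pi/6$ with each $d^k$. One of the two unit vectors on the line has this property, since otherwise two of the $d^k$ would make an angle greater than $2\pi/3$. Let $a_i$ be a unit row perpendicular to $\bar c_i$, and put $U_i:=\{\bar c_i\pm\sqrt3\,a_i\}$.

If $d^k$ makes the angle $\theta\in[\pi/6,\pi]$ with $\bar c_i$, then
$$\min_{c\in U_i}cd^k=\cos\theta-\sqrt3\sin\theta\le0 .$$
Equality holds only for $\theta=\pi/6$, and hence for at most two indices $i$. Each $d^k$ is therefore improving, and Lemma 3.6 gives a triangle with no HRE solution.

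On the other hand, every unit vector $d$ makes an angle $\theta\le\pi/(2p)$ with one of the $p$ lines. For the corresponding $i$,
$$|\bar c_id|=\cos\theta>\gamma_i\sqrt3\sin\theta=\gamma_i\nu_i(d).$$
By (2.6), there is no tie direction. □

Thus the absence of ties does not imply existence without magnification. Even in the plane, the required factor grows linearly with $p$.

**Remark 3.8.** Two further features of Definition 1.2 are needed.

(i) *The objectives must vary independently.* Let
$$C(t):=\begin{bmatrix}1&t\\2-t&1+2t\end{bmatrix},$$
and consider only the two coupled scenarios $C(1)$ and $C(-1)$. Since $\det C(t)=1+t^2$, no joint magnification about $C(0)$ creates a tie. Yet on $X=\{0\}\times[0,1]$, the two efficient sets are the two different endpoints.

(ii) *The deviations must be magnified in both directions.* In Proposition 3.7(i) with $n=p$, take $(p+1)e_i+(p-1)e_{i+1}$ as the nominal row. Multiply the other element of $U_i$ by $(p+1)/(p-1)$, which changes no efficient set. The deviation is now a positive multiple of $e_{i+1}$. Adding arbitrary nonnegative multiples of these deviations leaves the determinant positive, although there is no HRE solution.

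## 4. Conclusion

For objective-wise UMOLPs, an empty HRE set forces a tie. More precisely, once the uncertainty is symmetrized, convexified, and magnified by $17p$, some nominally efficient solution shares its outcome with another feasible solution in some scenario. This yields an existence criterion that does not require $p\ge n$, and the order of the factor is optimal. It also shows that pointedness and acuteness of the cone of improving directions agree up to the same magnification.

Three matters remain open. The best constant in the admissibility condition lies between $1/17$ and $1$, and we have not determined it. The weight vector in Theorem 3.1 comes from a fixed-point theorem, and we give no polynomial-time method for finding it or for checking the hypothesis. Finally, the hypothesis is sufficient but not necessary, and it would be useful to know which ties on the efficient set can be tolerated.
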